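# THE MEMORY REQUIRED FOR CONVERGENCE OF SEQUENTIAL REPRODUCTIVE PLANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential reproductive plan selects strategies with probabilities proportional to their weights. After each selection it multiplies the weight of the chosen strategy by a factor that compares its payoff with the best mean payoff. Martin (1973) studied plans that use the last payoff and plans that use the mean of all past payoffs, and concluded that neither kind converges. We ask how many payoffs a plan must remember in order to converge.

Let the plan average the last $m(n)$ of the first $n$ payoffs of each strategy. We prove that it converges to the best strategy if and only if $m(n)/\ln^3 n\to\infty$, although the averages themselves converge as soon as $m(n)/\ln n\to\infty$. When $m(n)\sim c\ln^3 n$, the lower limit of the probability of the best strategy is a constant given by a dilogarithm. This constant depends neither on the number of other strategies nor on their payoffs.

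In particular the plans with full memory do converge, contrary to Theorem 4.31 of Martin (1973). We find their exact rate.

## CHAPTER 1

## INTRODUCTION

Reproductive plans were proposed by Holland as models of duplication in genetic adaptation. Martin (1973) applied them to strategies with random payoffs. Her SR1 plans judge a strategy by its latest payoff. With two strategies they are additive learning models of the kind studied by Lamperti and Suppes (1960) and Norman (1970), and she showed that they do not converge. Her SR3 plans judge a strategy by its sample mean. They led to the divergent series of Koopmans, Martin, Pathak and Qualls (1974), and her Theorem 4.31 asserts that they also fail to converge.

These plans are the two ends of a scale, since one remembers a single payoff and the other remembers all of them. Bandit rules that remember a fixed number of outcomes go back to Robbins (1956). For growing memories the familiar boundary is $\ln n$, the length at which moving averages begin to obey the strong law (Erdős and Rényi, 1970). Baudry, Russac and Cappé (2021) showed that a memory growing faster than the logarithm suffices for an asymptotically optimal subsampling rule.

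Later work on related schemes treats other mechanisms. Lamberton, Pagès and Tarrès (2004) and Lamberton and Pagès (2008) study how the convergence of linear schemes depends on the step size. R. Martin and Tilak (2012) treat a pursuit scheme driven by full sample means. Lattimore (2026) bounds the regret of softmax gradient rules, and Boone (2023) studies bursts of bad selections along a single run. We know of no earlier result on the memory that a reproductive plan needs.

We show that the boundary for reproductive plans is $\ln^3 n$. A rough calculation explains the exponent. The average of $m$ payoffs of the best strategy falls short by $y$ with probability about $\exp(-Cmy^2)$. The best strategy then loses weight slowly, and its rivals lose weight only when selected. They regain a fixed share of the probability if they escape selection for about $1/y$ steps, which has probability about $\exp(-C'/y)$. The product is largest when $y$ is of order $m^{-1/3}$, and it is then $\exp(-C''m^{1/3})$. Relapses should therefore recur when $m^{1/3}$ is at most of order $\ln n$.

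The following chapters prove this with exact constants. The main results are Theorems 4.5 and 4.6. The proofs use two standard devices, exponential test functions and Cramér's change of measure. The limit theorems we quote are stated in Appendix A.

## CHAPTER 2

## REPRODUCTIVE PLANS WITH MEMORY

**Definition 2.1:** Our *problem basis* has strategies $1,\dots,K$, where $K\ge2$. The $n$th use of strategy $j$ pays $\mu_{j,n}$. The payoffs are independent and lie in a finite interval $[r_1,r_2]$. Those of strategy $j$ have a common distribution with mean $\rho_j$. We assume that $\mu^*=\rho_1>\rho_j$ for $j\ge2$, and that the payoffs of strategy 1 have variance $\sigma^2>0$. Strategies $2,\dots,K$ are called *inferior*.

**Definition 2.2:** A *memory function* is a nondecreasing function $m$ on $[1,\infty)$ such that $1\le m(x)\le x$ and $m(x)/x$ is nonincreasing. We put $m_n=\lfloor m(n)\rfloor$ and
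$$\lambda_{j,n}=\frac1{m_n}\sum_{i=n-m_n+1}^{n}\mu_{j,i}.$$

**Definition 2.3:** Fix $k_1>-r_1$, $k_2>0$ and positive initial weights. At time $t$ the plan selects strategy $j$ with probability $P_{j,t}$ proportional to its weight. If this is the $n$th use of $j$, its weight is multiplied by
$$\left(\frac{\lambda_{j,n}+k_1}{v^*+k_1}\right)^{k_2},$$
and the other weights are unchanged. The plan is of *type A* if $v^*=\mu^*$, and of *type B* if $v^*=\max(\mu^*,\lambda_{j,n})$. It *converges* if $P_{1,t}\to1$.

**Example 2.4:** For $m(n)=1$ the two types are Martin's SR1a and SR1b. For $m(n)=n$ they are SR3A and SR3B. We have divided her weights by a common factor, and have omitted the almost surely finite opening phase in which strategies are introduced. That phase only multiplies each weight by a positive constant known at its end, and the proofs can be started from that time.

The factor in Definition 2.3 equals $\exp(-\varphi(\mu^*-\lambda_{j,n}))$. For type A,
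$$\varphi(x)=-k_2\ln\Big(1-\frac{x}{\mu^*+k_1}\Big),$$
and for type B we replace $x$ by $x^+$. Let $\kappa=k_2/(\mu^*+k_1)$. In both cases $\varphi$ is continuous and nondecreasing on $[\mu^*-r_2,\mu^*-r_1]$, and there is a $c_0>0$ for which the following holds there.

**Equation 2.5:**
$$\varphi(x)\sim\kappa x\quad(x\downarrow0),\qquad\qquad \varphi(x)\ge\kappa x+c_0x^2 .$$

Our notation is as follows.

- $R=r_2-r_1$, $X_i=\mu^*-\mu_{1,i}$, and $S_n=X_1+\dots+X_n$.
- $Y_n=\mu^*-\lambda_{1,n}=(S_n-S_{n-m_n})/m_n$.
- $G_n=\sum_{k\le n}\varphi(Y_k)$. After $n$ uses, strategy 1 has weight $W_n=W_0e^{-G_n}$.
- The index $n$ is a *record* if $G_n\ge G_k$ for $0\le k\le n$. For type B every index is a record.
- $w(j,t)$ is the number of uses of $j$ up to time $t$.
- $Q_t=(1-P_{1,t})/P_{1,t}$ denotes the *odds* against strategy 1.
- *Round $n$* consists of the steps after the $(n-1)$st use of strategy 1, up to and including its $n$th use. $Z_n$ denotes the odds at the end of round $n$.
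- $H(x)=\int_0^x v^{-1}\ln(1+v)\,dv=-\mathrm{Li}_2(-x)$.
- $C$ and $\gamma$ are positive constants that may change from line to line.

The function $H$ is increasing and concave. It satisfies $H(x)\le x$, $H(x)\sim x$ at $0$, and $H(x)\ge\frac12\ln^2x$ for $x\ge1$. Since $m_{n+1}-m_n$ is 0 or 1, the sequence $n-m_n$ is nondecreasing and $|Y_{n+1}-Y_n|\le2R/m_n$.

All payoffs may be drawn in advance. To *fix the payoffs* means to condition on all of them, which does not alter the selection rule.

**Lemma 2.6:** The following hold with probability 1.

(a) For large $n$, $|\sum_{k\le n}Y_k|\le\sqrt n\ln^2n$, and the weight of an inferior strategy after $n$ uses is at most $e^{-\gamma n}$.

(b) Every round ends.

(c) $Z_n\ge n^{-3}$ for every sufficiently large record $n$.

(d) If $m(n)/\ln n\to\infty$, then $\lambda_{j,n}\to\rho_j$ for each $j$, and $w(1,t)/t\to1$.

**Proof:** (a) If $X_i$ occurs in $Y_k$, then $m_k\ge k-i+1$. Its coefficient in $\sum_{k\le n}Y_k$ is therefore at most $1+\ln n$. Hoeffding's inequality and the Borel–Cantelli lemma give the first claim. The same bound for strategy $j$, with Equation 2.5, gives
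$$\sum_{k\le n}\varphi(\mu^*-\lambda_{j,k})\ge\kappa(\mu^*-\rho_j)n-o(n).$$

(b) Fix the payoffs. By (a) the inferior weights are bounded, so $P_{1,t}$ is bounded away from zero within each round.

(c) Call round $k$ exceptional if it contains an inferior selection made at odds at most $k^{-2}$. The first step of the round made at such odds ends it with probability at least $1-k^{-2}$. Hence only finitely many rounds are exceptional.

Let $n$ be a record, and consider the last inferior selection before the end of round $n$. If it lies in a nonexceptional round $k$, it leaves a total inferior weight of at least
$$e^{-\max\varphi}k^{-2}W_{k-1}\ge e^{-\max\varphi}n^{-2}W_n .$$
If it lies in an exceptional round, or does not exist, the total inferior weight is one of finitely many positive numbers, while $W_n\le W_0$. The claim follows in both cases.

(d) Hoeffding's inequality gives $\lambda_{j,n}\to\rho_j$. Thus $G_n=o(n)$, and $\min_{k\le t}W_k\ge e^{-o(t)}$. Only finitely often is $j$ selected at a time $t$ when its weight is below $t^{-2}$ times that of strategy 1. Its weight at time $t$ is therefore at least $e^{-o(t)}$. By (a), $w(j,t)=o(t)$ for $j\ge2$. ∎

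## CHAPTER 3

## AN UPPER BOUND FOR THE ODDS

Throughout this chapter we assume $m(n)/\ln n\to\infty$, and we write $m$ for $m(n)$.

**Definition 3.1:** For large $n$ put
$$\ell_n=\ln\frac n{\sqrt m},\qquad \beta_n=\ln\frac nm+\ln\ln n,\qquad u_n=\min\Big(\frac{\ell_n}3,\beta_n\Big),\qquad y_n=\sigma\sqrt{\frac{2u_n}m}.$$
The *envelope* of the plan is
$$\psi_n=\kappa y_n(\ell_n-u_n)=\max_{0\le v\le\beta_n}\kappa\sigma\sqrt{\frac{2v}m}\,(\ell_n-v).$$

Since $\frac12\ln n\le\ell_n\le\ln n$, we have
$$u_n\to\infty,\qquad \beta_n\le12u_n,\qquad y_n\to0,\qquad \ell_n-u_n\ge\tfrac13\ln n,\qquad \psi_n\asymp y_n\ln n.$$
The ratios $y_{n+1}/y_n$ and $\psi_{n+1}/\psi_n$ are $1+O(1/n)$. If $m\le\sqrt n$, then $u_n\ge\frac16\ln n$. Treating this case and its complement separately gives the following.

**Equation 3.2:**
$$\ln n=o(\sqrt{mu_n}),\qquad\text{equivalently}\qquad \psi_n=o(u_n).$$

Choose $b<1$ larger than every $e^{-\varphi(\mu^*-\rho_j)}$, $j\ge2$. Call a round *regular* if each inferior selection in it multiplies the selected weight by at most $b$. By Lemma 2.6(d), once the payoffs are fixed there is a finite bound on the number of irregular rounds.

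**Lemma 3.3:** Let $0<\theta<1$ and $\eta=(1-\theta)/2$. There is a constant $C$ such that the following holds for all small $s>0$. Fix the payoffs and the first $n-1$ rounds, and suppose that $Z_{n-1}=x$ and $\varphi(Y_n)\le s$. Then $f=\exp(\theta H/s)$ satisfies
$$E[f(Z_n);\ \text{round $n$ is regular}]\le f(x)\big[(1+x)^{-\eta}+Cs\big].$$

**Proof:** Consider one step made at odds $z$. By concavity, $H(ze^s)-H(z)\le(e^s-1)\ln(1+z)$. For small $s$, the selection of strategy 1 therefore contributes at most
$$\frac{f(ze^s)}{1+z}\le(1+z)^{-\eta}f(z)$$
to the expected value of $f$ after the step.

Let $\pi_j$ be the share of strategy $j$ in the inferior weight. In a regular round its selection lowers $z$ by at least $(1-b)\pi_jz$. By concavity it lowers $H$ by at least $(1-b)\pi_j\ln(1+z)$. Put $A=\theta(1-b)\ln(1+z)/s$. The inferior selections contribute at most
$$f(z)\frac z{1+z}\sum_{j\ge2}\pi_je^{-A\pi_j}\le f(z)\frac z{1+z}\cdot\frac KA\le C_0s\,f(z),$$
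where $C_0=K/(\theta(1-b))$. Here we used $z/(1+z)\le\ln(1+z)$.

Regular rounds with exactly $i\ge1$ inferior selections thus contribute at most $(C_0s)^if(x)$. Summing over $i$ proves the lemma with $C=2C_0$. ∎

We shall use this lemma with a value of $s$ that follows the moving average. Fix $0<\varepsilon<1/4$ and put
$$s_n=(1+\varepsilon)\kappa\max(Y_n,\varepsilon y_n),\qquad h_n=\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}\psi_n,\qquad d_n=h_n\exp\Big(-\frac{(1-\varepsilon)^2h_n}{s_n}\Big).$$

**Lemma 3.4:** With probability 1, $\varphi(Y_n)\le s_n$ for large $n$, and
$$s_n\asymp y_n,\qquad \Big|\frac1{s_n}-\frac1{s_{n-1}}\Big|=O(1/u_n),\qquad \sum_n d_n<\infty.$$

**Proof:** Define $v_n$ by $\max(Y_n,\varepsilon y_n)=(1+\varepsilon)\sigma\sqrt{2v_n/m}$. By Theorem A.1, $v_n\le\beta_n$ for large $n$. Hence $s_n\asymp y_n\to0$, and Equation 2.5 gives $\varphi(Y_n)\le s_n$. Also $|s_n-s_{n-1}|=O(1/m)$ and $my_n^2\asymp u_n$, which gives the bound on the reciprocals.

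Suppose $v_n\le\beta_n$, and let $q_n=\psi_n/(\kappa\sigma\sqrt{2v_n/m})$. By Definition 3.1,
$$q_n\ge\ell_n-v_n\qquad\text{and}\qquad q_n\ge\sqrt{u_n/\beta_n}\,(\ell_n-u_n)\ge\tfrac1{11}\ln n .$$
Since $d_n=h_ne^{-(1+\varepsilon)q_n}$ and $h_ne^{-\ell_n}=n^{-1+o(1)}$, we obtain
$$d_n\le n^{-1-\varepsilon/11+o(1)}e^{v_n}.$$

Because $\beta_n/m\to0$, Bernstein's inequality gives $P(v_n>v)\le e^{-v}$ for $\varepsilon^2u_n\le v\le\beta_n$ and large $n$. Therefore
$$E[e^{v_n};\ v_n\le\beta_n]\le n^{\varepsilon^2/3}+\beta_n .$$
As $\varepsilon^2/3<\varepsilon/12$, the sum of $E[d_n;\ v_n\le\beta_n]$ is finite. This proves the last claim. ∎

**Theorem 3.5:** If $m(n)/\ln n\to\infty$, then for a plan of either type
$$\limsup_{t\to\infty}\frac{H(Q_t)}{\psi_t}\le1\quad\text{a.s.}$$

**Proof:** Fix the payoffs, and let $\mathcal F_n$ be generated by the first $n$ rounds. Put $\theta=1-\varepsilon$, $g_n=\min(h_n,1)$ and
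$$U_n=\exp\big(\theta(H(Z_n)-h_n)/s_n\big).$$
Note that $s_n=o(g_n)$, and that $g_n\ge n^{-1/2}$ for large $n$.

1. We first show that $\min(U_n,1)$ converges. Suppose $Z_{n-1}=x$ with $H(x)\le h_{n-1}$. Replacing $(h_{n-1},s_{n-1})$ by $(h_n,s_n)$ changes the exponent of $U_{n-1}$ by at most
$$h_{n-1}\Big|\frac1{s_n}-\frac1{s_{n-1}}\Big|+\frac{|h_n-h_{n-1}|}{s_n}=O\Big(\frac{h_n}{u_n}+\frac{h_n}{ny_n}\Big)=O\Big(\frac{h_n}{u_n}\Big).$$
This is $o(g_n)$, by Equation 3.2 and $u_n\to\infty$. Lemma 3.3 now gives, uniformly in such $x$,
$$E[U_n;\ \text{round $n$ is regular}\mid\mathcal F_{n-1}]\le U_{n-1}\big[(1+x)^{-\eta}+o(g_n)\big].$$

   If $H(x)\ge\varepsilon h_{n-1}$, then $x\ge\varepsilon h_{n-1}$ and $(1+x)^{-\eta}\le1-\gamma g_n$. The bracket is then at most 1 for large $n$. If $H(x)<\varepsilon h_{n-1}$, the bracket is at most $1+h_{n-1}$, and $h_{n-1}U_{n-1}\le d_{n-1}$. So for large $n$,
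$$E[\min(U_n,1)\mid\mathcal F_{n-1}]\le\min(U_{n-1},1)+d_{n-1}+P(\text{round $n$ is irregular}\mid\mathcal F_{n-1}).$$
When $H(x)>h_{n-1}$ this inequality is trivial. Its last two terms are almost surely summable, so Theorem A.3(b) gives the convergence.

2. Next we show that $H(Z_n)\le h_n/2$ infinitely often. Otherwise $Z_n>h_n/2$ for all large $n$. Round $n+1$ then opens with the heaviest inferior strategy with conditional probability at least $g_n/(3K)$. By Theorem A.3(a), the number of such openings in the first $n$ rounds is eventually at least $\sum_{k<n}g_k/(4K)$.

   In a regular round such an opening lowers the logarithm of the odds by at least $(1-b)/K$, and other inferior selections do not raise it. The $k$th use of strategy 1 raises it by at most $s_k=o(g_k)$. Hence $\ln Z_n\le-\gamma\sqrt n$ for large $n$, which contradicts $Z_n>h_n/2$.

3. Since $h_n/s_n\to\infty$, step 2 shows that the limit in step 1 is zero. Thus $H(Z_n)<h_n$ for large $n$. During a regular round $n+1$, every selection is made at odds at most $Z_n$. By Lemma 2.6(d) the times $t$ in this round satisfy $t\sim n$, so that $\psi_t\sim\psi_n$. Letting $\varepsilon\to0$ completes the proof. ∎

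**Corollary 3.6:** The plans SR3A and SR3B converge with probability 1.

**Proof:** For $m(n)=n$ we have $\psi_n\to0$. ∎

Theorem 4.31 of Martin (1973) is therefore false when the two means differ. It rests on her Lemma 4.30, which carries a recurrence argument over to increments whose distributions change with time. That argument needs a fixed positive chance of a step of fixed size. In an SR3 plan the steps caused by the best strategy tend to zero.

## CHAPTER 4

## RELAPSES

### Section I: Descents

To bound the odds from below, we look for stretches in which the best strategy loses weight steadily. In this chapter $m$ is any memory function unless otherwise stated.

**Definition 4.1:** A *descent of slope* $s>0$ is an interval of indices $(n,n+D]$ such that $n$ is a record, $D=\lceil4s^{-1}\ln n\rceil$, and $\varphi(Y_k)\ge s$ for $n<k\le n+D$. Its *value at level* $h$ is $\exp(-e^sh/s)$.

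Descents are determined by the payoffs alone.

**Lemma 4.2:** Fix the payoffs. Let $(n_i,n_i+D_i]$ be disjoint descents, and let $0<h_i\le\ln n_i$. Suppose that the values of the descents at the levels $h_i$ have an infinite sum. Then almost surely, for infinitely many $i$, there is a $k\in[n_i,n_i+D_i]$ with $H(Z_k)\ge h_i$.

**Proof:** Consider one descent. Call it successful if, from the end of round $n$, the plan selects strategy 1 without interruption until either $H$ of the odds is at least $h$ or $D$ selections have been made.

Let $x_0,\dots,x_r$ be the odds at which these selections must be made. Then $x_{a+1}\ge e^sx_a$ and $H(x_r)<h$. Consequently
$$\sum_a\ln(1+x_a)\le\frac1s\sum_a\int_{x_a}^{e^sx_a}\frac{\ln(1+v)}v\,dv\le\frac{H(e^sx_r)}s\le\frac{e^sh}s .$$
The conditional probability of success, $\prod_a(1+x_a)^{-1}$, is thus at least the value of the descent. By Theorem A.3(a), infinitely many descents are successful.

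For large $n$, Lemma 2.6(c) shows that $D$ uninterrupted selections would bring the odds to at least $n^{-3}n^4=n$. Since $H(n)>\ln n$, every late success reaches its level. ∎

### Section II: Short Memories

For type A the best strategy can gain weight, so we must show that records are plentiful.

**Lemma 4.3:** Let $N\to\infty$ along a sequence, and put $m=m(N)$. Let $y=y(N)>0$ and $u=my^2/(2\sigma^2)$. Suppose that
$$m\to\infty,\qquad y\to0,\qquad \ln m=o(u),\qquad u\le\tfrac13\ln N .$$
Fix $0<\varepsilon<1/10$. With probability tending to 1, the interval $[N,N+2N/\ln N]$ contains at least $N^{1-\varepsilon}e^{-u}$ disjoint descents of slope $s=(1-\varepsilon)\kappa y$.

**Proof:** The hypotheses imply $m=N^{o(1)}$. Let $N'=\lfloor N/\ln N\rfloor$ and $I=(N,N+N']$. We have $m_k\sim m$ uniformly for $N\le k\le N+2N'$.

1. By Equation 2.5 and Lemma 2.6(a),
$$G_{N+N'}-\max_{k\le N}G_k\ge c_0\sum_{i\in I}Y_i^2-O(\sqrt N\ln^2N).$$
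The sum has mean asymptotic to $\sigma^2N'/m$. Its variance is $O(N'm)$, because its terms are bounded and are independent at distances above $2m$. By Chebyshev's inequality the right side is at least $\gamma N'/m$ with probability tending to 1. The steps of $G$ are bounded, so $I$ then contains at least $\gamma N'/m$ records, with a new $\gamma$.

2. Call $n$ *calm* if $|S_n-S_{n-i}|\le R\sqrt{m_n\ln m_n}$ for all $i\le m_n$. By Hoeffding's maximal inequality this fails with probability at most $2m_n^{-2}$. Step 1 and Markov's inequality show that, with probability tending to 1, $I$ contains at least $\gamma N'/m$ calm records.

3. Let $M=\lceil(1+2\varepsilon)m\rceil+\lceil5s^{-1}\ln N\rceil$, which is $N^{o(1)}$. Suppose that $n\in I$ is a calm record and that $X_{n+1},\dots,X_{n+M}$ follow the slope $y$, in the sense of Lemma A.4.

   For $n<k\le n+(1+\varepsilon)m$, split the sum defining $Y_k$ at the index $n$. This gives
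$$Y_k\ge-O\big(\sqrt{\ln m/m}\big)=-o(y).$$
For $n+(1+\varepsilon)m<k\le n+M$ we have $Y_k=(1+o(1))y$, and so $\varphi(Y_k)\ge s$.

   Thus $G$ loses at most $o(my)$ in total on the first range. It then increases, gaining at least $(\varepsilon m-1)s$ by the index $n'=n+\lceil(1+2\varepsilon)m\rceil$. Hence $n'$ is a record, and it begins a descent of slope $s$ inside $(n,n+M]$.

4. By Lemma A.4, $M$ consecutive values of $X$ follow the slope $y$ with probability at least
$$\exp\big(-(1+2\varepsilon+o(1))u-O(y\ln N)\big)\ge e^{-u}N^{-2\varepsilon/3-o(1)}.$$
Choose calm records in $I$ successively, each the first one at distance at least $M$ from the previous choice. When $I$ is exhausted, continue beyond it at spacing $M$. These indices are stopping times for $(X_i)$, so the blocks of length $M$ that follow them are independent and identically distributed.

   By step 2 there is a deterministic $L=N^{1-o(1)}$ such that the first $L$ choices lie in $I$ with probability tending to 1. The number of their blocks that follow the slope is binomial, with mean at least $e^{-u}N^{1-2\varepsilon/3-o(1)}$. This mean tends to infinity, and the lemma follows from Chebyshev's inequality. ∎

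**Lemma 4.4:** Let $N\to\infty$ along a sequence on which $m(N)/\ln N\to\infty$ and $m(N)=N^{o(1)}$. Along that sequence,
$$\limsup_N\ \frac1{\psi_N}\max_{N\le k\le N+2N/\ln N}H(Z_k)\ge1\quad\text{a.s.}$$

**Proof:** Thin the sequence so that the intervals are disjoint. Apply Lemma 4.3 with $y=y_N$, so that $u=u_N\sim\frac13\ln N$ and $\ell_N-u_N\sim\frac23\ln N$. Almost surely its conclusion holds for infinitely many $N$.

At level $h=(1-4\varepsilon)\psi_N$ we have $e^sh/s\le(1-2\varepsilon)(\ell_N-u_N)$ for large $N$. The descents belonging to such an $N$ have total value at least
$$N^{1-\varepsilon}e^{-u_N}e^{-(1-2\varepsilon)(\ell_N-u_N)}\ge N^{\varepsilon/3-o(1)} .$$
Apply Lemma 4.2 and let $\varepsilon\to0$. ∎

We can now answer the question of Chapter 1.

**Theorem 4.5:** Consider a plan of either type with any memory function, and let
$$c=\liminf_{n\to\infty}\frac{m(n)}{\ln^3n}\in[0,\infty].$$
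With probability 1,
$$\liminf_{t\to\infty}P_{1,t}=\frac1{1+x},\qquad\text{where}\qquad-\mathrm{Li}_2(-x)=\kappa\sigma\sqrt{\frac8{27c}} .$$
Here $x=\infty$ if $c=0$, and $x=0$ if $c=\infty$. In particular, the plan converges with probability 1 if $m(n)/\ln^3n\to\infty$, and with probability 0 otherwise.

**Proof:** We must show that $\limsup H(Q_t)=\kappa\sigma\sqrt{8/(27c)}$.

(a) Let $c>0$. Dropping the constraint $v\le\beta_n$ in Definition 3.1 gives
$$\psi_n\le\kappa\sigma\sqrt{\frac{8\ln^3n}{27\,m(n)}} .$$
Theorem 3.5 yields the upper bound, which settles the case $c=\infty$. If $c<\infty$, take a sequence with $m(N)/\ln^3N\to c$. Along it $\psi_N\to\kappa\sigma\sqrt{8/(27c)}$, and Lemma 4.4 yields the lower bound.

(b) Let $c=0$ and $m(n)\to\infty$. Take a sparse sequence with $m(N)=o(\ln^3N)$, and apply Lemma 4.3 with $y=m^{-1/3}$. For each fixed $h$, both $u$ and $h/s$ are of order $m^{1/3}=o(\ln N)$. For infinitely many $N$ the descents therefore have total value at least $N^{1-\varepsilon-o(1)}$ at level $h$. By Lemma 4.2, $\limsup H(Q_t)\ge h$ for every $h$.

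(c) Let $m$ be bounded. Then $m_n$ is eventually constant. By the ergodic theorem and Equation 2.5, $G_n/n$ has a positive limit. If $Q_t\to0$, the inferior strategies are used $o(t)$ times, by the strong law for bounded martingale differences. Their weights are then at least $e^{-o(t)}$, which forces $Q_t\to\infty$. This contradiction shows that $\limsup Q_t>0$ almost surely.

Choose $y>0$ with $p=P(X_1\ge y)>0$, and let $0<z<z'$. There is a number $D$, independent of the past, such that $D$ consecutive uses of strategy 1 with $X_i\ge y$ carry any odds of at least $z$ above $z'$. Whenever $Q_t\ge z$, the odds therefore go on to exceed $z'$ with conditional probability at least $(p/(1+z'))^D$. Lévy's zero-one law gives $\limsup Q_t=\infty$. ∎

For example, $H(1)=\pi^2/12$. The lower limit is thus $1/2$ exactly when $c=128\kappa^2\sigma^2/(3\pi^4)$.

### Section III: Long Memories

Above the threshold, the envelope also gives the rate of convergence.

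**Theorem 4.6:** Let $m(n)/\ln n\to\infty$. For every plan of type B,
$$\limsup_{t\to\infty}\frac{H(Q_t)}{\psi_t}=1\quad\text{a.s.}$$
The same holds for type A if $m(n)=n^{o(1)}$ or if $\lim m(n)/n>0$.

**Proof:** By Theorem 3.5 and Lemma 2.6(d), it suffices to prove $\limsup H(Z_n)/\psi_n\ge1$. Lemma 4.4 does this when $m(n)=n^{o(1)}$.

For the other cases fix $0<\varepsilon<1/10$. We use the slope $s=(1-3\varepsilon)\kappa y_n$ and the level $h=(1-4\varepsilon)\psi_n$. For large $n$ we have $e^sh/s\le(1-\varepsilon/2)(\ell_n-u_n)$. A family of at least $\sqrt m/\ln n$ such descents therefore has total value at least
$$\frac{\sqrt m}{\ln n}\,e^{-(\ell_n-u_n)}\,n^{\varepsilon/6}\ \ge\ a_n,\qquad\text{where } a_n=\frac mn\,e^{u_n}.$$
By Equation 3.2 and $u_n\to\infty$, an interval of length $\gamma m$ below $2n$ has room for such a family when $n$ is large.

(a) Let the plan be of type B, with $m(n)=o(n)$. Divide the large indices into blocks $(n_i,n_{i+1}]$ of length $\lceil(1+2\varepsilon)m(n_i)\rceil$. Let $T_i$ be the event that the values of $X$ in the $i$th block follow the slope $(1-2\varepsilon)y_{n_i}$. These events are independent, and Lemma A.4 gives $P(T_i)\ge e^{-u_{n_i}}$ for large $i$.

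On $T_i$ we have $\varphi(Y_k)\ge s$ at the last $\lfloor\varepsilon m\rfloor$ indices of the block. Every index is a record, so the block contains descents of total value at least $a_{n_i}$. Since $u_n\le\beta_n$,
$$\sum_i\min(a_{n_i},1)P(T_i)\ge\sum_i\frac{m(n_i)}{n_i\ln n_i}=\infty,$$
by comparison with $\sum1/(n\ln n)$. By independence the total value is almost surely infinite. Apply Lemma 4.2 and let $\varepsilon\to0$.

(b) Let the plan be of either type, with $m(n)/n\to\alpha>0$. Then $y_n\sim\sigma\sqrt{2\ln\ln n/(\alpha n)}$. Apply Theorem A.2 to $f(v)=(v-1+\alpha)^+/\sqrt\alpha$. Almost surely there is a sequence $N\to\infty$ along which
$$S_k=y_N\big[(k-(1-\alpha)N)^++o(N)\big]\qquad\text{uniformly for }k\le N.$$
Hence $Y_k\ge(1-2\varepsilon)y_N$ for $(1-\varepsilon\alpha)N\le k\le N$.

For each $\delta>0$ the same formula gives $Y_k\ge-o(y_N)$ on $[\delta N,N]$. The law of the iterated logarithm gives $\sum_{k\le\delta N}|Y_k|=O(\sqrt\delta\,Ny_N)$. The negative parts of $Y_1,\dots,Y_N$ thus have sum $o(Ny_N)$. By Equation 2.5, every index in $[(1-\varepsilon\alpha/2)N,N]$ is a record when $N$ is large.

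This interval therefore contains descents of total value at least $a_N\ge\alpha$, and on it $\psi_k=(1+O(\varepsilon))\psi_N$. Thin the sequence, apply Lemma 4.2, and let $\varepsilon\to0$. ∎

**Corollary 4.7:** For SR3A and SR3B, with probability 1,
$$\limsup_{t\to\infty}\frac{\sqrt t\,(1-P_{1,t})}{\ln t\,\sqrt{\ln\ln t}}=\frac{\kappa\sigma}{\sqrt2}.$$
For type B with $m(n)=n^a$, with probability 1,
$$\limsup_{t\to\infty}\frac{t^{a/2}(1-P_{1,t})}{\ln^{3/2}t}=
\begin{cases}\kappa\sigma\big((2-a)/3\big)^{3/2},&0<a\le4/5,\\[2pt]
\kappa\sigma\,a\sqrt{(1-a)/2},&4/5\le a<1.\end{cases}$$

**Proof:** In these cases $Q_t\to0$, so $H(Q_t)\sim1-P_{1,t}$. For $m(n)=n$ we have $\ell_n=\frac12\ln n$, and $u_n=\ln\ln n$ for large $n$. For $m(n)=n^a$ we have $\ell_n=(1-a/2)\ln n$ and $u_n\sim\min\big((2-a)/6,\,1-a\big)\ln n$. Substitute these in Definition 3.1. ∎

## CHAPTER 5

## CONCLUSIONS

Theorem 4.5 determines which reproductive plans with a moving average converge. They are those whose memory grows faster than $\ln^3n$. Martin's negative conclusion for SR1 plans extends to every other memory function and to any finite number of strategies, while her SR3 plans converge at the rate given in Corollary 4.7.

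For memories of order strictly between $\ln n$ and $\ln^3n$, every estimate converges to the true mean and the best strategy receives a proportion of the trials tending to 1. Its probability of selection nevertheless returns arbitrarily close to 0 infinitely often. At the threshold, the depth of these relapses depends only on $\kappa\sigma/\sqrt c$. Making the other strategies worse does not reduce it.

Two matters are not settled here. For type A with memory such as $n^a$, $0<a<1$, we have proved convergence and an upper bound on the rate, but have not found the exact constant. We have also assumed throughout that the best strategy is unique.

## APPENDIX A

Here $X_1,X_2,\dots$ are bounded, independent and identically distributed, with mean 0, variance $\sigma^2>0$ and partial sums $S_n$.

**Theorem A.1:** If $m$ is a memory function with $m(n)/\ln n\to\infty$, then
$$\limsup_n\frac{|S_n-S_{n-m_n}|}{\sigma\sqrt{2m(n)\beta_n}}\le1\quad\text{a.s.}$$

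Csörgő and Révész (1979) prove the corresponding bound for increments of length $m(n)$ of a Wiener process $B$, under the conditions of Definition 2.2. Komlós, Major and Tusnády (1976) give a coupling with $S_{\lfloor t\rfloor}-\sigma B(t)=O(\ln t)$ a.s. This error is negligible by Equation 3.2.

**Theorem A.2:** (Strassen, 1964) Let $f$ be absolutely continuous on $[0,1]$, with $f(0)=0$ and $\int_0^1f'^2\le1$. Almost surely some subsequence of the functions $v\mapsto S_{\lfloor Nv\rfloor}/(\sigma\sqrt{2N\ln\ln N})$ converges uniformly to $f$.

**Theorem A.3:** (a) (Lévy) Let $E_n\in\mathcal F_n$ and $p_n=P(E_n\mid\mathcal F_{n-1})$. Almost surely on $\{\sum p_n=\infty\}$, we have $\sum_{k\le n}1_{E_k}\sim\sum_{k\le n}p_k$.

(b) (Robbins and Siegmund, 1971) Let $A_n$ and $\xi_n$ be nonnegative and adapted. If $E[A_{n+1}\mid\mathcal F_n]\le A_n+\xi_n$ and $\sum\xi_n<\infty$ a.s., then $A_n$ converges a.s.

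The last lemma is a standard moderate deviation estimate, proved here in the form we use.

**Lemma A.4:** Let $m\to\infty$, $y\downarrow0$ and $my^2\to\infty$. Say that $X_1,\dots,X_M$ *follow the slope* $y$ if
$$|S_j-S_i-(j-i)y|\le30R\sqrt m\qquad\text{whenever }0\le i\le j\le M\text{ and }j-i\le2m .$$
Uniformly in $M\ge m$, this event has probability at least $\exp\big(-(1+o(1))My^2/(2\sigma^2)\big)$.

**Proof:** Cut the indices into blocks with lengths between $\lfloor m\rfloor$ and $2\lfloor m\rfloor$. An interval of length at most $2m$ meets at most four blocks. It therefore suffices that, in each block of length $l$, the partial sums of $X_i-y$ stay within $2R\sqrt l$ of zero.

Let $\Lambda(\tau)=\ln Ee^{\tau X_1}$, and choose $\tau$ with $\Lambda'(\tau)=y$. Then $\tau\sim y/\sigma^2$ and $\tau y-\Lambda(\tau)\sim y^2/(2\sigma^2)$. Tilt the distribution of each $X_i$ by $e^{\tau X_i-\Lambda(\tau)}$. Under the tilted distribution, Kolmogorov's inequality gives the block event probability at least $3/4$. Its original probability is therefore at least
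$$\tfrac34\exp\big(-l(\tau y-\Lambda(\tau))-2R\tau\sqrt l\big)=\exp\big(-(1+o(1))\,ly^2/(2\sigma^2)\big).$$
Multiplying over the blocks proves the lemma. ∎
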